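# How accurate must the line searches of variable metric algorithms be when there are two variables?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell proved that the gradients of the DFP algorithm cannot stay away from zero if the objective function has two variables, continuous second derivatives and a bounded level set, and if every step goes to the first local minimizer along the search direction. We allow the $k$-th step to stop short of that minimizer, provided that the slope has fallen to at most $\tau_k$ times its initial magnitude, where $1>\tau_1\ge\tau_2\ge\cdots\ge0$. For DFP, and for every Broyden method with a fixed positive parameter, we prove that Powell's theorem survives if and only if $\inf_k\tau_k^{1/k}=0$. In particular, for every geometric rate of decay of the errors there is an infinitely differentiable counter-example. The BFGS method, whose parameter is zero, is an exception: for it $\tau_k\to0$ is sufficient.

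**Key-words:** Broyden family, Counter-examples, Inexact line searches, Nonconvex optimization, Variable metric algorithms.

## 1. Introduction

Let $F$ be a function of two variables and let $x_1$ be a starting point such that

$$F\in C^2(\mathbb R^2)\quad\text{and}\quad \mathcal S=\{x:F(x)\le F(x_1)\}\ \text{ is bounded}. \tag{1.1}$$

Powell (2000) proved that the DFP algorithm finds arbitrarily small gradients of $F$ if each line search returns the first local minimizer. Convexity is not required. By the theorem of Dixon (1972), the result holds for BFGS and the other Broyden methods too. Powell pointed out, however, that this line search cannot be completed in finitely many operations. Our purpose is to find how far its exactness can be relaxed.

We study the following algorithm, in which $g_k=\nabla F(x_k)$. It depends on a parameter $\phi\ge0$ and on tolerances $1>\tau_1\ge\tau_2\ge\cdots\ge0$.

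**Step 0:** The data are $x_1$, a symmetric positive definite matrix $B_1$ and a number $\varepsilon>0$. Put $k=1$.

**Step 1:** Stop if $\|g_k\|\le\varepsilon$.

**Step 2:** Put $d_k=-B_k^{-1}g_k$. Let $[0,\alpha_k^*]$ be the longest interval on which $F(x_k+\alpha d_k)$ is a nonincreasing function of $\alpha$.

**Step 3:** Put $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$, where $\alpha_k$ is any step-length that satisfies

$$0<\alpha_k\le\alpha_k^*\qquad\text{and}\qquad \eta_k:=g_{k+1}^Td_k\,/\,g_k^Td_k\le\tau_k. \tag{1.2}$$

**Step 4:** With $p_k=g_{k+1}-g_k$, form

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{p_kp_k^T}{s_k^Tp_k}+\phi\,(s_k^TB_ks_k)\,n_kn_k^T,\qquad n_k=\frac{p_k}{s_k^Tp_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.3}$$

Then add one to $k$ and return to Step 1.

We have $0\le\eta_k<1$, so the matrices remain positive definite. The values $\phi=0$ and $\phi=1$ give BFGS and DFP, and $\alpha_k=\alpha_k^*$ is Powell's line search. We call the tolerances *safe* for $\phi$ if the algorithm terminates whenever (1.1) holds, for all $B_1$, all $\varepsilon$ and all step-lengths that Step 3 allows.

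We are going to prove that, for every $\phi>0$, the tolerances are safe if and only if

$$\inf_{k\ge1}\tau_k^{1/k}=0. \tag{1.4}$$

Thus $\tau_k=1/(k+1)!$ is safe for DFP, but $\tau_k=10^{-100k}$ is not. In the counter-example, the relative errors in the step-lengths also decay at the prescribed geometric rate. For $\phi=0$, on the other hand, all tolerances that tend to zero are safe. Therefore Dixon's equivalence is unstable, and BFGS is the only method with $\phi\ge0$ for which Powell's theorem extends to all asymptotically exact searches of the form (1.2).

Several limits on Powell's theorem are known already. Powell (1984) and Dai (2002) give two-variable examples of failure whose steps do not stop at the first local minimizer. Diao (2026) keeps the first local minimizer, but his iterates are unbounded. The examples of Mascarenhas (2004) and Dai (2013) have three and four variables.

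The closest work is that of Liu, Wang, Wen, Yuan and Zhang (2026). They show that, for each fixed pair of Wolfe constants, DFP can fail on a uniformly convex function of two variables. Their Hessian is not Lipschitz continuous, and they prove that it cannot be. Our functions are nonconvex, but they are infinitely differentiable, the errors decay geometrically, and every $\phi>0$ is covered.

Sufficient conditions on line search errors were given by Lenard (1975) for convex functions and by Stoer (1975) near a minimizer. For convex functions, Byrd, Nocedal and Yuan (1987) proved convergence with Wolfe searches when $0\le\phi<1$. Hence the exceptional end of the interval $0\le\phi\le1$ is DFP in their theory, but it is BFGS in ours.

Section 2 gives some identities for one iteration, and Section 3 constructs the counter-example. Section 4 supplies a version of Powell's analysis that tolerates errors. It is applied in Section 5 to prove the termination theorems, and Section 6 contains some remarks.

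## 2. The algebra of one iteration

In this section we omit the subscript $k$ and write $+$ for $k+1$. We define

$$u=\frac{s}{\|s\|},\qquad f=-g^Tu,\qquad \delta=-g^Ts,\qquad q=g^TB^{-1}g,\qquad C=B-\frac{gg^T}{q},$$

$$v=\frac{g_+-g}{1-\eta},\qquad w=g+v=\frac{g_+-\eta g}{1-\eta}.$$

Then $w^Ts=0$ and $g_+=w-\eta v$. The matrix $C$ is positive semi-definite of rank one, and $Cs=0$. Because there are two variables, $C$ is a positive multiple of $ww^T$ whenever $w\ne0$. In that case we put

$$R=\frac{\operatorname{tr}C}{\|w\|^2}+\frac{\phi}{q},\qquad \lambda=\frac{\eta\,\delta R}{1-\eta},\qquad z=v+\lambda w. \tag{2.1}$$

For DFP, $1/R$ is the quantity that Liu et al. (2026) call $Q_{k+1}$. The number $\lambda$ measures the effect of the line search error on the next direction.

**Lemma 2.1.** If $w\ne0$, then

$$z^Td_+=0,\qquad w^Td_+<0,\qquad \frac1{q_+}=\frac{R}{1+\eta\lambda},\qquad C_+=\frac{(1-\eta)\,zz^T}{(1+\eta\lambda)\,\delta}, \tag{2.2}$$

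$$f_+\|z\|=(1+\eta\lambda)\,f\,\|w\|,\qquad u^Tu_+=\frac{w^Tz}{\|w\|\,\|z\|}. \tag{2.3}$$

**Proof.** We have $Bs=-\alpha g$ and $\delta=\alpha q$, and the vector $n$ of (1.3) is $w/\delta$. Therefore

$$B_+=\frac{1-\eta}{\delta}\,vv^T+R\,ww^T=\frac{R}{1+\eta\lambda}\,g_+g_+^T+\frac{1-\eta}{(1+\eta\lambda)\delta}\,zz^T .$$

The second equation is checked by substituting $g_+=w-\eta v$ and $z=v+\lambda w$, and using $(1-\eta)\lambda/\delta=\eta R$. The same substitution gives

$$\det(g_+,z)=(1+\eta\lambda)\det(g,w)\ne0. \tag{2.4}$$

Hence we may compare the coefficients of $g_+$ and $z$ in $B_+d_+=-g_+$. We find $z^Td_+=0$ and $q_+=-g_+^Td_+=(1+\eta\lambda)/R$, and the formula for $C_+$ follows. The identity $(1+\eta\lambda)w=g_++\eta z$ gives $w^Td_+<0$.

The unit vectors $u$ and $u_+$ are orthogonal to $w$ and $z$, so $f\|w\|=|\det(g,w)|$ and $f_+\|z\|=|\det(g_+,z)|$. Both are descent directions, and the determinants in (2.4) have the same sign. Therefore one rotation through a right angle takes $w/\|w\|$ to $u$ and takes $z/\|z\|$ to $u_+$. These facts imply (2.3). □

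## 3. The counter-example

We denote the coordinates of $\mathbb R^2$ by $(t,y)$. Near the path of the algorithm, the objective function will be

$$F(t,y)=y\,\gamma(t), \tag{3.1}$$

where $\gamma$ is smooth and positive. The iterates will move to and fro above a segment of the axis $y=0$. This geometry comes from Powell (1984, 2000) and Dai (2002). The new ingredient is a pair of iterations that multiplies $y/q$ by a large factor, so that ever smaller errors suffice to steer the algorithm.

If a line meets the axis only at $(\xi,0)$, we call $\xi$ its *target*. On the part of the line where $y>0$, we have

$$\frac{dF}{dt}=-F\,D_\xi(t),\qquad\text{where}\quad D_\xi(t)=\frac1{\xi-t}-\frac{\gamma'(t)}{\gamma(t)}. \tag{3.2}$$

Consider a step to the right along this line, from $(t,y)$ to $(t_+,y_+)$. We put

$$\sigma=y/(\xi-t),\qquad e=(\sigma,1)^T,\qquad r=F(t,y)D_\xi(t).$$

The vector $e$ is normal to the line, so $C=See^T$ for some $S>0$. The two gradients are $g=\gamma(t)e-(r,0)^T$ and $g_+=\gamma(t_+)e-(\eta r,0)^T$. It follows that $w=We$ and $z=Ze+(r,0)^T$, and that the quantities of Section 2 take the values

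$$\begin{gathered}\delta=r\,(t_+-t),\qquad \eta=\frac{F(t_+,y_+)D_\xi(t_+)}{r},\qquad W=\frac{\gamma(t_+)-\eta\gamma(t)}{1-\eta},\\ R=\frac{S}{W^2}+\frac\phi q,\qquad \lambda=\frac{\eta\delta R}{1-\eta},\qquad Z=(1+\lambda)W-\gamma(t).\end{gathered} \tag{3.3}$$

Provided that $W$ and $Z$ are nonzero, Lemma 2.1 gives

$$\sigma_+=\sigma+\frac rZ,\qquad S_+=\frac{(1-\eta)Z^2}{(1+\eta\lambda)\delta},\qquad \frac1{q_+}=\frac R{1+\eta\lambda}. \tag{3.4}$$

Let $a\ne X$ and $\rho>0$. We say that an iteration starting at $(t,y)$ is *$\rho$-ready for $(a,X)$* if

$$y>0,\qquad |t-a|\le\rho^{-1/2},\qquad q=y/\rho,\qquad S\le1/y,\qquad 0<(\xi-X)\operatorname{sign}(X-a)\le1/\rho, \tag{3.5}$$

where $\xi$ is the target of its search line.

In the next lemma all estimates refer to $\rho\to\infty$, and they are uniform over the data that satisfy (3.5). We write $A\sim A'$ if $A/A'\to1$, and $A\asymp A'$ if $A$ lies between two positive constant multiples of $A'$.

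**Lemma 3.1.** Let $\phi>0$ and $X'<a<m<b<X$. Let $\gamma$ be smooth and positive near $[a,b]$, and let $D=D_X$ satisfy

$$D>0\ \text{ on } [a,m)\cup(m,b),\qquad D(m)=D(b)=0,\qquad D''(m)>0,\qquad D'(b)<0. \tag{3.6}$$

Assume also that $\gamma(m)>\gamma(b)$. If an iteration is $\rho$-ready for $(a,X)$ and $\rho$ is sufficiently large, then its step-length and the next one can be chosen with the following properties.

(i) Both steps satisfy $0\le\eta=O(\rho^{-1/3})$ and $0\le1-\alpha/\alpha^*=O(\rho^{-1/6})$. They end at $t=m+o(1)$ and $t=b+o(1)$.

(ii) The iteration after these two is $\rho'$-ready for $(b,X')$, where

$$\frac{\rho'}{\rho}\to\phi\,\frac{\gamma(m)^2}{\gamma(b)^2}\,\frac{X-b}{X-a}. \tag{3.7}$$

(iii) The ratio of the reduction in $F$ to $\delta$ tends to infinity for the second step. For the first step it tends to

$$\frac1{(m-a)D(a)}\left(1-\frac{(X-m)\gamma(m)}{(X-a)\gamma(a)}\right). \tag{3.8}$$

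**Proof.** We give the three iterations the subscripts $0$, $1$ and $2$. Expressions (3.3)–(3.5) are unchanged if $y,\sigma,r,\delta,q$ are multiplied by a positive constant and $S,R$ are divided by it. Therefore we assume $y_0=1$. We will use the identity

$$D_\xi(t)-D(t)=\frac{X-\xi}{(\xi-t)(X-t)}. \tag{3.9}$$

*The first step.* By (3.5) and (3.9), $D_{\xi_0}$ is strictly less than $D$, and the difference and its first two derivatives are $O(1/\rho)$. Hence $r_0\asymp1$, and the search is to the right. Condition (3.6) gives $D(t)\asymp(m-t)^2$ on $[t_0,m]$. Since $D_{\xi_0}(m)<0$, the first zero $t_0^*$ of $D_{\xi_0}$ after $t_0$ satisfies $0<m-t_0^*=O(\rho^{-1/2})$. The function $D_{\xi_0}$ is convex near $m$, so it is negative on $(t_0^*,m]$. Thus $t_0^*$ corresponds to the step-length $\alpha_0^*$.

By continuity we can choose $t_1\in(t_0,t_0^*)$ so that

$$\eta_0=\rho^{-1/3}.$$

Then $D(t_1)\asymp\rho^{-1/3}$, which gives $m-t_1\asymp\rho^{-1/6}$ and proves (i) for this step. Equations (3.3) provide

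$$\delta_0\asymp1,\quad W_0\sim\gamma(m),\quad R_0\sim\phi\rho,\quad \lambda_0\asymp\rho^{2/3},\quad \eta_0\lambda_0\asymp\rho^{1/3},\quad Z_0\sim\lambda_0\gamma(m).$$

We substitute these estimates in (3.4), noting that $(1-\eta_0)\lambda_0/(\eta_0\delta_0)=R_0$. The result is

$$\sigma_1-\sigma_0\asymp\rho^{-2/3},\qquad S_1\sim\phi\rho\,\gamma(m)^2,\qquad 1/q_1=o(\rho). \tag{3.10}$$

In particular, $\xi_0-\xi_1=y_1(1/\sigma_0-1/\sigma_1)\asymp\rho^{-2/3}$. Because $0<\xi_0-X\le1/\rho$, it follows that

$$X-\xi_1\asymp\rho^{-2/3}. \tag{3.11}$$

*The second step.* By (3.9) and (3.11), $D_{\xi_1}$ is positive on $[t_1,b]$, so the small change of direction has removed the local minimizer near $m$. The search is to the right again, with $r_1\asymp\rho^{-1/3}$. Since $D'(b)<0$, the first zero of $D_{\xi_1}$ after $t_1$ is a simple zero $t_1^*=b+O(\rho^{-2/3})$. It corresponds to $\alpha_1^*$.

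We consider $t_2=t_1^*-h$ for $0\le h\le\rho^{-1/2}$. Uniformly in $h$, expressions (3.3) and (3.10) give

$$\eta_1\asymp h\rho^{1/3},\quad \delta_1\asymp\rho^{-1/3},\quad W_1\sim\gamma(b),\quad R_1\sim\phi\rho\,\frac{\gamma(m)^2}{\gamma(b)^2},\quad \lambda_1\asymp h\rho. \tag{3.12}$$

Further, $y_2\sim(X-b)/(X-a)$, because both targets tend to $X$.

We require the next target to be $X'-\rho^{-2}$. By (3.4), this is the equation

$$Z_1=r_1\Big/\left(\frac{y_2}{X'-\rho^{-2}-t_2}-\sigma_1\right). \tag{3.13}$$

Both sides are continuous in $h$. The right hand side is negative, and its modulus is $\asymp\rho^{-1/3}$. The left hand side tends to the negative number $\gamma(b)-\gamma(m)$ when $h=0$, and it tends to $+\infty$ when $h=\rho^{-1/2}$. Therefore we can choose $h$ to satisfy (3.13).

For this choice $Z_1\to0$, so $\lambda_1\to\gamma(m)/\gamma(b)-1>0$. Hence $h\asymp1/\rho$ and $\eta_1\asymp\rho^{-2/3}$, which completes (i). We also have $t_2=b+O(\rho^{-2/3})$, and (3.4) gives $S_2\asymp\rho^{-1/3}$ and $1/q_2\sim R_1$. Thus $\rho'=y_2/q_2$ satisfies (3.7), and all the conditions for (ii) hold when $\rho$ is large.

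Finally, $F$ is $(X-t)\gamma(t)/(X-a)+o(1)$ on both steps. The leading term decreases strictly on $[a,b]$, while $\delta_1\to0$ and $\delta_0\to(m-a)\gamma(a)D(a)$. These remarks prove (iii). □

The algorithm is invariant under the reflection $t\mapsto-t$, so there is a reflected lemma for a pair of steps to the left. We need a single function $\gamma$ to which both versions apply.

**Lemma 3.2.** Let $\phi>0$, $\Lambda>0$ and $0<c<1$ be given. There exist $K>2$, $\mu\in(1,2)$ and a smooth positive function $\gamma$ on $(0,K^2)$ such that the hypotheses of Lemma 3.1 hold for

$$(X',a,m,b,X)=(0,1,\mu,K,K^2),$$

and the reflected hypotheses hold for

$$(X',a,m,b,X)=(K^2,K,2,1,0).$$

Further, the product of the two limits (3.7) exceeds $\Lambda$, and both limits (3.8) exceed $c$.

**Proof.** We put $\mu=1+K^{-3}$ and $\Delta(t)=1/t+1/(K^2-t)$, and we define $\gamma$ by

$$\gamma(1)=1,\qquad \gamma'(t)/\gamma(t)=-1/t+\nu(t)\Delta(t). \tag{3.14}$$

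Here $\nu$ is a smooth function that satisfies

$$\nu(1)=\nu(2)=0,\quad \nu(\mu)=\nu(K)=1,\quad \nu'(1)>0,\quad \nu'(K)>0,\quad \nu''(\mu)<0<\nu''(2),$$

with $0<\nu<1$ at all other points of $[1,K]$. Then $D_{K^2}=(1-\nu)\Delta$ and $-D_0=\nu\Delta$. Reflection changes the sign of $D$, so (3.6) holds in both directions.

The remaining requirements are $\gamma(\mu)>\gamma(K)$, $\gamma(2)>1$, and

$$\phi^2\,\frac{\gamma(\mu)^2\gamma(2)^2}{\gamma(K)^2}\,\frac{K^2-K}{(K^2-1)K}>\Lambda, \tag{3.15}$$

$$\frac{1-(K^2-\mu)\gamma(\mu)/(K^2-1)}{(\mu-1)\Delta(1)}>c,\qquad \frac{1-2\gamma(2)/(K\gamma(K))}{(K-2)\Delta(K)}>c. \tag{3.16}$$

For fixed $K$, these are strict inequalities between quantities that depend continuously on $\nu\in L^1[1,K]$. The permitted functions $\nu$ approximate in $L^1$ any step function with values in $[0,1]$. Therefore it is sufficient to verify the inequalities when $\nu$ takes the values $0$, $1$ and $\frac14$ on $(1,\mu)$, $(\mu,2)$ and $(2,K)$, respectively.

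In that case (3.14) gives, as $K\to\infty$,

$$\gamma(\mu)=\frac1\mu,\qquad \gamma(2)=\frac{K^2-\mu}{\mu(K^2-2)}=1+K^{-2}+O(K^{-3}),\qquad \gamma(K)\sim(2/K)^{3/4}.$$

The left hand side of (3.15) is asymptotic to $\phi^2(K/8)^{1/2}$. The first ratio in (3.16) equals $1/\mu$, and the second one tends to $1$ because $\Delta(K)=1/(K-1)$. Hence all the inequalities hold for large $K$. □

**Theorem 3.3.** Let $\phi>0$, $0<\theta<1$ and $0<c<1$. There exist a function $F\in C^\infty(\mathbb R^2)$ with bounded level sets, and an infinite sequence of iterations of the method (1.3) with $B_1=I$, such that $\inf_k\|g_k\|>0$, although every iteration satisfies

$$0\le\eta_k\le\theta^k,\qquad (1-\theta^k)\,\alpha_k^*\le\alpha_k\le\alpha_k^*,\qquad F(x_{k+1})\le F(x_k)+c\,g_k^Ts_k. \tag{3.17}$$

**Proof.** We take $\gamma$ from Lemma 3.2 with $\Lambda=\theta^{-24}$. Let $\chi$ be a smooth function, with compact support in the strip $0<t<K^2$, that equals one on $[\frac12,K+1]\times[-1,2]$. The function

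$$F=\chi\,y\,\gamma(t)+(1-\chi)(t^2+y^2)$$

is smooth, has bounded level sets, and agrees with (3.1) on that rectangle.

For a large number $\rho_1$, we choose

$$x_1=(1,1),\qquad B_1=\rho_1g_1g_1^T+ee^T,$$

where $e=(\sigma,1)^T$ is normal to the line through $x_1$ whose target is $K^2+1/\rho_1$. The vectors $g_1$ and $e$ are independent. Hence $B_1$ is positive definite, $e^Td_1=0$, $q_1=1/\rho_1$ and $S_1=1$. Thus the first iteration is $\rho_1$-ready for $(1,K^2)$.

We apply Lemma 3.1 and its reflection alternately. When $\rho$ is large, each pair of iterations multiplies $\rho$ by at least a positive constant, and each cycle of four iterations multiplies it by at least $\theta^{-24}$. Therefore, if $\rho_1$ is large enough, the construction continues for ever. All the searches, up to and including their first local minimizers, stay inside the rectangle.

The value of $\rho$ that governs the $k$-th iteration is at least a constant multiple of $\rho_1\theta^{-6k}$. Hence both errors in part (i) of Lemma 3.1 are $O(\rho_1^{-1/6}\theta^k)$. This bound and part (iii) give (3.17) when $\rho_1$ is large. Moreover, $\|g_k\|$ is at least the least value of $\gamma$ on $[\frac12,K+1]$.

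Finally, the method and the conditions (3.17) are invariant under nonsingular linear changes of variables, and such a change makes $B_1=I$. □

## 4. Analysis of several accurate iterations

We return to a general function with the properties (1.1), and to any $\phi\ge0$. Let $\Gamma>\varepsilon$, $L>0$ and $\Omega>0$ be upper bounds on $\|\nabla F\|$ in $\mathcal S$, on $\|\nabla^2F\|$ in $\mathcal S$, and on the diameter of $\mathcal S$. Throughout this section we assume that the algorithm does not terminate, and that

$$\eta_k\le\varepsilon/(2\Gamma),\qquad k\ge k_0. \tag{4.1}$$

Since $F$ decreases along every step, the steps lie in $\mathcal S$. For $k\ge k_0$ we have $\eta_k<\frac12$ and

$$\tfrac12\varepsilon\le\|w_k\|\le3\Gamma,\qquad (1-\eta_k)\|v_k\|\le L\|s_k\|. \tag{4.2}$$

The slope of $F$ in the direction $u_k$ rises by at least $\frac12f_k$ during the step, so $\|s_k\|\ge f_k/(2L)$. Monotonicity then gives $F(x_k)-F(x_{k+1})\ge3f_k^2/(8L)$. Hence

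$$f_k\to0. \tag{4.3}$$

We will show, however, that $f_k$ doubles within a bounded number of iterations whenever $\eta_k$ and $\lambda_k$ stay small. The first lemma contains the arithmetic of the argument.

**Lemma 4.1.** There is an integer $N\ge3$, depending only on $\varepsilon,\Gamma,L,\Omega$, with the following property. Let $\gamma_0,\dots,\gamma_N\in[\varepsilon,\Gamma]$ and $h_0,\dots,h_{N-1}\in(0,\Omega]$. Put

$$\zeta_i=\frac{|\gamma_{i+1}-\gamma_i|}{\gamma_i},\qquad P_j=\prod_{i<j}\zeta_i,\qquad A_j=\begin{cases}h_j+h_{j+1}&\text{if }\gamma_{j+1}>\gamma_j,\\ h_j&\text{otherwise.}\end{cases}$$

Then the following three conditions cannot all hold:

$$\zeta_i\le Lh_i/\varepsilon,\qquad 0\le i<N, \tag{4.4}$$

$$P_j\ge\kappa:=\varepsilon/(3\Gamma),\qquad 0\le j\le N, \tag{4.5}$$

$$\zeta_iA_{i+1}\le h_i,\qquad 0\le i\le N-3. \tag{4.6}$$

**Proof.** Suppose that they hold. Condition (4.6) gives

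$$P_jh_j\le P_jA_j\le P_{j-1}h_{j-1},\qquad 1\le j\le N-2. \tag{4.7}$$

Thus $P_jh_j\le\Omega$ for $j\le N-2$, and (4.4) yields $P_j\le L\Omega/\varepsilon$ for $1\le j\le N-1$. For these $j$ it follows that

$$h_j\ge\frac{\varepsilon P_{j+1}}{LP_j}\ge h_{\min}:=\frac{\varepsilon^2\kappa}{L^2\Omega}.$$

If $1\le j\le N-2$ and $\gamma_{j+1}>\gamma_j$, then (4.7) gives $P_jh_j\le P_{j-1}h_{j-1}-\kappa h_{\min}$. Hence there are at most $J=\Omega/(\kappa h_{\min})$ such indices.

Every $\zeta_i$ is at most $\Gamma/\varepsilon$, and $\zeta_i\le1-\varepsilon/\Gamma$ when $\gamma_{i+1}\le\gamma_i$. Therefore

$$P_{N-1}\le(\Gamma/\varepsilon)^{J+1}(1-\varepsilon/\Gamma)^{N-2-J},$$

which contradicts (4.5) if $N$ is large enough. □

The next proof uses two ideas of Powell (2000). The limiting path is straight, and monotonicity restricts the variation of the gradient along it. In particular, inequality (4.11) below is a local form of the bounds (4.10) of his paper. We derive it directly, because his argument requires exact line searches.

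**Lemma 4.2.** There exists $\beta\in(0,\varepsilon/(2\Gamma)]$, depending only on $\varepsilon,\Gamma,L,\Omega$, such that the following statement is true for all sufficiently large $k$. If

$$\eta_i\le\beta\quad\text{and}\quad\lambda_i\le\beta,\qquad k\le i\le k+N, \tag{4.8}$$

then $f_i\ge2f_k$ for some $i$ with $k<i\le k+N$.

**Proof.** The value of $\beta$ is fixed below. Suppose that infinitely many $k$ satisfy both (4.8) and $f_i<2f_k$, $k\le i\le k+N$. We let $k\to\infty$ through a subsequence of them on which $x_{k+i}$, $u_{k+i}$, $\eta_{k+i}$ and $\lambda_{k+i}$ converge for $0\le i\le N$. We will show that the limits satisfy (4.4)–(4.6).

*The limiting steps.* By (4.3), both $g_{k+i}^Tu_{k+i}$ and $g_{k+i+1}^Tu_{k+i}$ tend to zero. The limiting gradients are nonzero, so all the limiting directions are parallel. Hence there are Cartesian coordinates $(t,y)$ in which

$$x_{k+i}\to(t_i,0),\qquad u_{k+i}\to(\pm1,0),\qquad g_{k+i}\to(0,\gamma_i),\qquad \varepsilon\le|\gamma_i|\le\Gamma.$$

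We put $h_i=|t_{i+1}-t_i|$, so that $|\gamma_{i+1}-\gamma_i|\le Lh_i$.

For $i<N$, let $\bar\eta_i$ and $\bar\lambda_i$ be the limits of $\eta_{k+i}$ and $\lambda_{k+i}$. Then $w_{k+i}\to(0,W_i)$ and $z_{k+i}\to(0,Z_i)$, where

$$W_i=\frac{\gamma_{i+1}-\bar\eta_i\gamma_i}{1-\bar\eta_i},\qquad Z_i=(1+\bar\lambda_i)W_i-\gamma_i.$$

The number $W_i$ has the sign of $\gamma_{i+1}$, and

$$\omega_i:=\frac{Z_i}{(1+\bar\eta_i\bar\lambda_i)W_i}=\frac{\gamma_{i+1}-\gamma_i}{\gamma_{i+1}}+O(\beta). \tag{4.9}$$

The constant in (4.9), and an upper bound $M\ge1$ on $|\omega_i|$, depend only on $\Gamma/\varepsilon$.

By (2.3), $|\omega_i|$ is the limit of $f_{k+i}/f_{k+i+1}$. Hence $|\omega_0\cdots\omega_{j-1}|\ge\frac12$ for $j\le N$, which implies $|\omega_i|\ge\frac12M^{-N}$. We fix $\beta$ so small that this lower bound and (4.9) force

$$\frac{\gamma_{i+1}-\gamma_i}{\gamma_{i+1}\,\omega_i}\ge(2/3)^{1/N},\qquad 0\le i<N.$$

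In particular, $\gamma_{i+1}\ne\gamma_i$ and $h_i>0$. By (2.3) again, the limiting steps $i$ and $i+1$ have the same direction if and only if $\omega_i>0$.

*The signs of the gradients.* Let $F_*=\lim F(x_k)$. Then $F=F_*$ on all the limiting steps, whereas $F>F_*$ everywhere on the path of the algorithm. We put $\gamma(t)=\partial F(t,0)/\partial y$, so that $\gamma(t_i)=\gamma_i$.

Consider consecutive limiting steps from $t_i$ to $t_j$ that all have one direction, which we take to be to the right. For large $k$, the corresponding steps of the algorithm form the graph of a piecewise linear function $Y_k$ that tends uniformly to zero. On any compact subinterval of $(t_i,t_j)$ we have

$$0<F(t,Y_k(t))-F_*=Y_k(t)\,[\gamma(t)+o(1)]. \tag{4.10}$$

Therefore $Y_k$ has no zero in that subinterval. If its ends are close to $t_i$ and $t_j$, then (4.10) shows that $Y_k$ has the signs of both $\gamma_i$ and $\gamma_j$.

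The case $j=i+1$ proves that $\gamma_0,\dots,\gamma_N$ have a common sign. We make it positive by reversing the $y$-axis if necessary. Now (4.4) holds, and so does (4.5), because

$$P_j=\frac{\gamma_j}{\gamma_0}\prod_{i<j}\frac{|\gamma_{i+1}-\gamma_i|}{\gamma_{i+1}}\ge\frac{\varepsilon}{\Gamma}\cdot\frac23\cdot\frac12 .$$

Moreover, steps $i$ and $i+1$ have the same direction if and only if $\gamma_{i+1}>\gamma_i$.

*The use of monotonicity.* We return to the function $Y_k$. Each vector $w$ is normal to its own step and has a positive second component, and (2.2) gives $w^Td_+<0$. Hence the slopes of the pieces of $Y_k$ decrease, so $Y_k$ is concave.

Let $t_i<t<t'<t''<t_j$. For large $k$, $Y_k$ is positive at these three points, and concavity gives

$$Y_k(t')\ge Y_k(t)\,\frac{t''-t'}{t''-t}.$$

We combine this bound with $F(t',Y_k(t'))\le F(t,Y_k(t))$ and (4.10). Letting $k\to\infty$, and then $t''\to t_j$, we find

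$$|t_j-t'|\,\gamma(t')\le|t_j-t|\,\gamma(t). \tag{4.11}$$

By continuity, (4.11) is valid for $t_i\le t\le t'\le t_j$. By symmetry, it also holds for steps to the left when $t$ is reached before $t'$.

Now fix $i\le N-3$ and write $A=A_{i+1}$. After $t_{i+1}$, the limiting path travels the distance $A$ in one direction. There are three cases.

- If $\gamma_{i+1}>\gamma_i$, then step $i$ has that direction too, and (4.11) gives $A\gamma_{i+1}\le(A+h_i)\gamma_i$.
- If $\gamma_{i+1}<\gamma_i$ and $A>h_i$, then the path turns back and passes through $t_i$, and (4.11) gives $(A-h_i)\gamma_i\le A\gamma_{i+1}$.
- If $\gamma_{i+1}<\gamma_i$ and $A\le h_i$, then we use $\zeta_i<1$.

In each case $\zeta_iA\le h_i$. Thus (4.6) holds as well, which contradicts Lemma 4.1. □

## 5. The termination theorems

It remains to bound $\lambda_k$ in terms of $\eta_k$. This is where BFGS differs from the other methods. The first proof uses a trace recurrence, as is customary in the convex theory (Byrd, Nocedal and Yuan, 1987).

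**Theorem 5.1.** Let $\phi=0$ and let (1.1) hold. There exists $\bar\tau>0$, depending only on $\varepsilon,\Gamma,L,\Omega$, such that the algorithm of Section 1 terminates if $\tau_k\le\bar\tau$ for all large $k$. In particular, tolerances that tend to zero are safe for BFGS.

**Proof.** We put $\bar\tau=\beta\min\{1,\varepsilon^2/(56L\Gamma\Omega)\}$, and we suppose that termination does not occur. Then Section 4 applies. Let $E_k=f_k\operatorname{tr}C_k$. Because $\phi=0$, definition (2.1) gives

$$(1-\eta_k)\lambda_k\|w_k\|^2=\eta_k\|s_k\|E_k. \tag{5.1}$$

It follows from Lemma 2.1 and (4.2) that, for $k\ge k_0$,

$$E_{k+1}=\frac{(1-\eta_k)\|z_k\|\,\|w_k\|}{\|s_k\|}\le L\|w_k\|+\eta_kE_k\le3L\Gamma+\tfrac12E_k.$$

Hence $E_k\le7L\Gamma$ for large $k$, and then (5.1) gives $\lambda_k\le56L\Gamma\Omega\,\eta_k/\varepsilon^2\le\beta$. Thus Lemma 4.2 applies to every large $k$, so the sequence $f_k$ is unbounded. This contradicts (4.3). □

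**Theorem 5.2.** Let $\phi>0$ and $1>\tau_1\ge\tau_2\ge\cdots\ge0$. The tolerances are safe for $\phi$ if and only if $\inf_k\tau_k^{1/k}=0$.

**Proof.** If $\theta=\inf_k\tau_k^{1/k}$ is positive, then $\theta<1$ and $\theta^k\le\tau_k$ for all $k$. Hence Step 3 allows the steps of Theorem 3.3, and termination fails when $\varepsilon$ is small.

Conversely, let the infimum be zero. Monotonicity of the tolerances implies $\tau_k\to0$ and $\liminf\tau_k^{1/k}=0$. We suppose that termination does not occur, so that Section 4 applies. For $k\ge k_0$, Lemma 2.1, the bounds (4.2) and the identity $(1-\eta_k)\lambda_k/\delta_k=\eta_kR_k$ give

$$\operatorname{tr}C_{k+1}\le\frac{2\|v_k\|^2}{\delta_k}+2R_k\|w_k\|^2\le\frac{8L^2\Omega}{f_k}+18\Gamma^2R_k,$$

$$R_{k+1}\le\frac{4\operatorname{tr}C_{k+1}}{\varepsilon^2}+\phi R_k,\qquad \frac1{f_{k+1}}\le\frac{\|v_k\|/\|w_k\|+\lambda_k}{f_k}\le\frac{4L\Omega}{\varepsilon f_k}+\Omega R_k. \tag{5.2}$$

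Therefore $R_k+1/f_k$ grows at most geometrically. Since $\lambda_k\le2\Gamma\Omega\,\eta_kR_k$, there is a constant $Q>1$ such that

$$f_k\ge Q^{-k}\qquad\text{and}\qquad\lambda_k\le Q^k\tau_k,\qquad k\ge k_0.$$

Let $j$ be an integer with $2^j>Q$. There are arbitrarily large integers $n$ such that $\tau_n\le\beta\,Q^{-(jN+1)n}$. For each of them, $\eta_k\le\beta$ and $\lambda_k\le\beta$ hold throughout the range $n\le k\le(jN+1)n$.

Hence Lemma 4.2 can be applied $jn$ times in succession, starting at $k=n$. It provides an index $i$ such that

$$\Gamma\ge f_i\ge2^{jn}f_n\ge(2^j/Q)^n.$$

This is impossible for large $n$, so the algorithm terminates. □

## 6. Some remarks

The proof of Lemma 3.1 shows why $\phi=0$ is special. When the path turns back, the large part of $B$ is the term $gg^T/q$. The BFGS formula removes that term at the next update, while the other formulae replace it by $\phi ww^T/q$. The following iteration multiplies the surviving coefficient by $\gamma(m)^2/\gamma(b)^2$. Lemma 3.2 makes this gain outweigh both the decrease in $y$ and any fixed positive value of $\phi$, however small.

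The function of Theorem 3.3 depends on $\theta$. Some dependence of this kind is necessary. Indeed, the growth rate in (5.2) is determined by $\phi,\varepsilon,\Gamma,L$ and $\Omega$. When these are given, the choice $\tau_k=\theta^k$ with $\theta$ small enough makes $\lambda_k\to0$, and Lemma 4.2 then forces termination. Theorem 5.2 says that no single $\theta$ serves for all problems.

The counter-example extends to more variables by adding their squares to $F$ and starting them at zero. The termination theorems are restricted to two variables.

We have not characterized the safe tolerances for BFGS. Theorem 5.1 permits a constant tolerance, but its size depends on the problem and on $\varepsilon$. We do not know whether there is a positive constant that is safe for all functions with the properties (1.1).
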